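\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\title{An Elementary Approach to the Cardinal Comparison of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who receives probabilistic forecasts from two experts would like to rank them by their record. Kavaler and Smorodinsky showed that three axioms single out one such ranking, the normalized likelihood ratio. They also showed that it settles on the informed expert, with high probability, after a bounded number of substantial disagreements. We give short, self-contained proofs of both results, using no martingale theory. The proofs rest on the fact that an inequality between two measures passes from cylinders to unions of cylinders. They also show that the required number of disagreements, at precision $\eps$, is at most $\lceil 12\eps^{-2}\ln(1/\eps)\rceil$, which is of the optimal order.
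\end{abstract}

\section{Introduction}

Think of a ferry operator who hears every morning from two advisers, each quoting the chance that the sea will be too rough for a crossing. Their numbers often differ. How should she divide her trust at the end of the season? How many disagreements must she sit through before she can tell which adviser knows the sea?

Kavaler and Smorodinsky \cite{KS} model her problem as the choice of a \emph{cardinal comparison test}, a rule that splits one unit of confidence between the experts after every history. They ask for three properties.

\textbf{Anonymity} -- Exchanging the experts exchanges their shares.

\textbf{Error-free} -- An event on which an expert ends up with a small share is correspondingly less likely in his eyes than in his rival's.

\textbf{Reasonable} -- If an expert finds an event much less likely than his rival does, then he ends up with a small share on a non-negligible part of it.

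Their main result is that essentially one test has these properties, and that this test is decisive in finite time. The purpose of this paper is to prove all of this by elementary means.

\subsection{Results}

The \emph{finite derivative test} $\D$ gives each expert a share proportional to the probability he assigned to the observed history. We prove that $\D$ satisfies the axioms (Theorem~\ref{th:exist}), that it is essentially the only test that does (Theorem~\ref{th:unique}), and that it is decisive in finite time (Theorem~\ref{th:finite}). These are Theorems 1--3 of \cite{KS}, with the same numbering and no added hypotheses.

The first two theorems are read off a single formula: if $f$ and $g$ are the measures induced by the experts, then the limit of $\D$ is the density of $f$ with respect to $f+g$. We prove the formula and the existence of the limit in one step.

The larger saving is in the third theorem. We introduce a forecaster who always announces the average of the two forecasts. By the identity $ab=(\frac{a+b}{2})^2-(\frac{a-b}{2})^2$, a history that contains many disagreements and does not clearly favor $f$ is far less likely under $f$ than under the average forecaster. Summing over such histories proves the theorem, with an explicit bound and with one exceptional set for all horizons.

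\subsection{Related literature}

\emph{Comparative testing.} The proof in \cite{KS} that $\D$ satisfies the axioms relies on differentiation lemmas from \cite{KSord}, and uniqueness is obtained by a case analysis that plays the axioms for one test against those for the other. For the finite-time theorem, \cite{KS} follows a route taken earlier by Al-Najjar and Weinstein \cite{AW}. It samples the likelihood ratio along a sequence of stopping times and then invokes Lemmas 4.1--4.3 and Theorem A.1 of Fudenberg and Levine \cite{FL} on active supermartingales. None of these results is assumed here.

\emph{Differentiation of measures.} Lemma~\ref{lem:cover} below is the stopping argument behind Ville's inequality \cite{Ville}. The statement of Lemma~\ref{lem:density} is classical, and is usually derived from the Radon--Nikodym and martingale convergence theorems. Our proof starts with the standard covering estimate (see Mattila \cite[Chapter 2]{Mattila}), which also appears as Lemma 1 in the arXiv version of \cite{KSord}. It ends by comparing the integrals of an upper and a lower limit, as in short proofs of the ergodic theorem such as that of Katznelson and Weiss \cite{KW}. A link between comparison tests and the Lebesgue decomposition is noted in \cite[Remark 1]{KSord}, and the use of rational thresholds in the uniqueness proof is as in \cite{KS}.

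\emph{Merging of opinions.} In reputation theory, Gossner \cite{Gossner} obtains explicit bounds through relative entropy. The closest precedent for our finite-time argument is the work of Vovk \cite{V87,V09}, who shows that an intermediate forecaster outperforms at least one of two forecasters who keep disagreeing; see \cite[Theorem 5.1]{V23} for a short account. His intermediate forecast is the normalized geometric mean. Combined with Ville's inequality, martingale convergence and a comparison of the Hellinger and variation distances, it would also yield Theorem~\ref{th:finite}. The arithmetic mean needs no normalization, no separate treatment of zero probabilities and no passage between distances. It is used for square loss by Dawid and Vovk \cite{DV} and, as we recall, for independent coin tosses in the book of Shen, Uspensky and Vereshchagin \cite{SUV}. Thus the device is not ours. Our contribution is the short and complete derivation of the theorems of \cite{KS}.

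\section{Model}

In each period $t=1,2,\dots$ two experts announce distributions over a finite set $\Omega$, and then an outcome $\omega_t\in\Omega$ occurs. For $\omega\in\Omega^\infty$ and $t\ge0$, the \emph{cylinder} $\omega^t$ is the set of sequences whose first $t$ outcomes agree with those of $\omega$. Measurability refers to the $\sigma$-algebra generated by the cylinders.

A \emph{forecasting strategy} chooses a forecast as a function of past outcomes, the expert's own past forecasts and those of his rival. Once a pair of strategies $\vec f=(f,g)$ is fixed, all forecasts are functions of past outcomes alone. Let $f_t=f_t(\omega)$ and $g_t=g_t(\omega)$ be the probabilities that the two period-$t$ forecasts give to the realized outcome $\omega_t$. The pair induces two probability measures on $\Omega^\infty$, also denoted $f$ and $g$, by
\[
f(\omega^t)=\prod_{s=1}^t f_s,\qquad g(\omega^t)=\prod_{s=1}^t g_s .
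\]
Throughout, $m:=f+g$.

Besides the elementary properties of measures and integrals, we use two formulas that come directly from their construction \cite[Sections 3 and 15]{Bill}. For a finite measure $P$ on $\Omega^\infty$, a measurable set $A$ and a measurable function $\varphi\ge0$,
\begin{align}
P(A)&=\inf\{P(U):\ U\supset A,\ U\text{ a union of cylinders}\},\label{eq:outer}\\
\int_A\varphi\,dP&=\sup\sum_i P(B_i)\inf_{B_i}\varphi,\label{eq:lower}
\end{align}
where the supremum is over finite partitions of $A$ into nonempty measurable sets $B_i$.

\subsection{Cardinal comparison tests}

\begin{definition}
A \emph{cardinal comparison test} is a sequence $T=(T_t)_{t\ge1}$, where $T_t(\omega,\vec f)\in[0,1]$ is determined by the outcomes and forecasts of the first $t$ periods. It is \emph{anonymous} if $T_t(\omega,f,g)=1-T_t(\omega,g,f)$ for all $t,\omega,f,g$.
\end{definition}

The number $T_t$ is the share of the first expert. We suppress $\vec f$ from the notation when it is fixed. Let $R_{T,\eps}$ be the set of $\omega$ at which $\lim_t T_t$ exists and is less than $\eps$, and let $L_{T,\eps}$ be the set at which it exists and is greater than $\eps$. It is convenient to define the \emph{verdict} of $T$ by
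\[
T^*(\omega):=\begin{cases}\lim_t T_t(\omega)&\text{if the limit exists},\\ 1/2&\text{otherwise}.\end{cases}
\]
This function is measurable, and for $0<\eps<\frac12$,
\begin{equation}\label{eq:sets}
R_{T,\eps}=\{T^*<\eps\},\qquad L_{T,1-\eps}=\{1-T^*<\eps\}.
\end{equation}

\subsection{Desirable properties}

Each of the remaining axioms consists of a condition and its \emph{mirror image}, in which the measures $f$ and $g$ are interchanged and $R_{T,\eps}$ is replaced by $L_{T,1-\eps}$. By \eqref{eq:sets}, this amounts to replacing $(f,g,T^*)$ by $(g,f,1-T^*)$.

\begin{definition}
$T$ is \emph{error-free} if, for every $\vec f$, every $\eps\in(0,\frac12)$ and every measurable $A$, the following condition and its mirror image hold:
\begin{equation}\label{eq:E}
f(A\cap R_{T,\eps})\le\eps\, m(A\cap R_{T,\eps}).
\end{equation}
\end{definition}

\begin{definition}
$T$ is \emph{reasonable} if, for every $\vec f$, every $\eps\in(0,\frac12)$ and every measurable $A$, the following condition and its mirror image hold:
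\begin{equation}\label{eq:R}
f(A)<\eps\, m(A)\ \Longrightarrow\ g(A\cap R_{T,\eps})>0.
\end{equation}
\end{definition}

These are Definitions 3 and 4 of \cite{KS} with denominators cleared. Indeed, $f(B)\le\frac{\eps}{1-\eps}g(B)$ is equivalent to $f(B)\le\eps\,m(B)$, and likewise for strict inequalities. The additional premise $g(A)>0$ stated there follows from the premise of \eqref{eq:R}. Note that both axioms depend on a test only through its verdict, up to $m$-null sets.

\section{An error-free and reasonable test}

The \emph{finite derivative test} of \cite{KS} is given, for $t\ge0$, by
\[
\D_{t+1}(\omega):=\frac{f(\omega^t)}{f(\omega^t)+g(\omega^t)},
\]
with the value $\frac12$ when the denominator vanishes. In all cases,
\begin{equation}\label{eq:cyl}
f(\omega^t)=\D_{t+1}(\omega)\,m(\omega^t),\qquad g(\omega^t)=(1-\D_{t+1}(\omega))\,m(\omega^t).
\end{equation}
We begin with the observation on which all three theorems rest.

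\begin{lemma}\label{lem:cover}
Let $P,Q$ be finite measures, and let $V$ be the union of a family of cylinders $C$, each satisfying $P(C)\le Q(C)$. Then $P(V)\le Q(V)$.
\end{lemma}

\begin{proof}
Any two cylinders are nested or disjoint, and each is contained in only finitely many others. Hence the maximal members of the family form a countable partition of $V$. Sum over them.
\end{proof}

The next lemma extends \eqref{eq:cyl} from cylinders to arbitrary events.

\begin{lemma}\label{lem:density}
For every $\vec f$, the sequence $\D_t$ converges $m$-almost everywhere, and for every measurable $A$,
\begin{equation}\label{eq:density}
f(A)=\int_A\D^*\,dm,\qquad g(A)=\int_A(1-\D^*)\,dm .
\end{equation}
\end{lemma}

\begin{proof}
Write $\overline\D=\limsup_t\D_t$ and $\underline\D=\liminf_t\D_t$. Let $B$ be a nonempty measurable set, let $0\le c<\inf_B\overline\D$, and let $U\supset B$ be a union of cylinders. Let $V$ be the union of all cylinders $C\subset U$ with $c\,m(C)\le f(C)$. If $\omega\in B$, then $\omega^t\subset U$ for all large $t$ and $\D_{t+1}(\omega)>c$ for infinitely many $t$, so $\omega\in V$ by \eqref{eq:cyl}. Lemma~\ref{lem:cover} gives
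\[
c\,m(B)\le c\,m(V)\le f(V)\le f(U).
\]
Taking the supremum over $c$ and the infimum over $U$, we get from \eqref{eq:outer} that $m(B)\inf_B\overline\D\le f(B)$. This is trivially true also when $\inf_B\overline\D=0$. Hence $\int_A\overline\D\,dm\le f(A)$ by \eqref{eq:lower}.

The same argument for $g$ and $1-\D_t$ gives $\int_A(1-\underline\D)\,dm\le g(A)=m(A)-f(A)$. Together,
\[
\int_A\overline\D\,dm\le f(A)\le\int_A\underline\D\,dm .
\]
Since $\underline\D\le\overline\D$, both inequalities are equalities. Taking $A=\Omega^\infty$ shows that $\underline\D=\overline\D$ almost everywhere, and \eqref{eq:density} follows.
\end{proof}

\begin{theorem}\label{th:exist}
The test $\D$ is anonymous, error-free and reasonable.
\end{theorem}

\begin{proof}
Anonymity is immediate from the definition of $\D$. Fix $\vec f$, $A$ and $\eps\in(0,\frac12)$, and let $R=\{\D^*<\eps\}$. By \eqref{eq:density}, $f(A\cap R)\le\eps\,m(A\cap R)$, which is \eqref{eq:E}. If $f(A)<\eps\,m(A)$, then \eqref{eq:density} forces $m(A\cap R)>0$, so $g(A\cap R)\ge(1-\eps)\,m(A\cap R)>0$. This is \eqref{eq:R}. The mirror images follow in the same way, because \eqref{eq:density} is unchanged when $(f,g,\D^*)$ is replaced by $(g,f,1-\D^*)$.
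\end{proof}

\section{Uniqueness}

The axioms leave a test some freedom when the experts are tied. The following example shows that it need not even converge there.

\begin{example}\label{ex}
Let $\Omega=\{0,1\}$ and consider the anonymous test
\[
T_t=\D_t+(-1)^t\,\frac{f_1-g_1}{2}\,\mathbf 1\{\D_t=\tfrac12\}.
\]
If $\D_t$ has a limit other than $\frac12$, then $T_t=\D_t$ eventually. If $\D_t\to\frac12$, the alternating sign prevents $T_t$ from having any other limit. So $T^*=\D^*$ $m$-almost everywhere, and $T$ is error-free and reasonable by Theorem~\ref{th:exist}. Now let the experts give the outcome $1$ the successive probabilities $\frac13,\frac23,\frac12,\frac12,\dots$ and $\frac23,\frac13,\frac12,\frac12,\dots$, respectively. On the event $\omega_1=\omega_2=1$, which has probability $\frac29$ for both, $T_t$ eventually alternates between $\frac13$ and $\frac23$.
\end{example}

A mere failure to converge therefore cannot count as a difference between tests. We use the relation of \cite[Definition 5]{KS}, as it is explained there.

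\begin{definition}
We write $T\sim\hat T$ if, for every $\vec f$, the set on which $T_t$ and $\hat T_t$ converge to different limits is null under both $f$ and $g$.
\end{definition}

\begin{theorem}\label{th:unique}
A test $T$ is error-free and reasonable if and only if $T^*=\D^*$ $m$-almost everywhere for every $\vec f$. In particular, a reasonable test with $T\nsim\D$, whether anonymous or not, fails to be error-free.
\end{theorem}

\begin{proof}
The ``if'' part follows from Theorem~\ref{th:exist}, since the axioms depend only on the verdict up to null sets. Conversely, let $T$ be error-free and reasonable, fix $\vec f$, and put
\[
A_\eps=\{T^*<\eps<\D^*\},\qquad B_\eps=\{\D^*<\eps<T^*\}.
\]
Let $0<\eps<\frac12$. If $m(A_\eps)>0$, then $f(A_\eps)>\eps\,m(A_\eps)$ by \eqref{eq:density}. This contradicts \eqref{eq:E}, because $A_\eps\subset R_{T,\eps}$. If $m(B_\eps)>0$, then $f(B_\eps)<\eps\,m(B_\eps)$ by \eqref{eq:density}. This contradicts \eqref{eq:R}, because $B_\eps\cap R_{T,\eps}=\emptyset$. So both sets are null, and the mirror images give the same conclusion for $\frac12<\eps<1$. Finally, $\{T^*\ne\D^*\}$ is the union of the sets $A_\eps\cup B_\eps$ over rational $\eps\in(0,1)\setminus\{\frac12\}$.
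\end{proof}

The proof treats one pair $\vec f$ at a time. So, as in \cite{KS}, a reasonable test errs at every pair at which it differs from $\D$.

\section{Decisiveness in finite time}

Suppose now that the outcomes are drawn according to $f$. The test can hope to detect this only if the second expert's forecasts differ noticeably from the first's.

\begin{definition}
The pair $\vec f$ is \emph{$\eps$-close} along $\omega$ at period $t$ if $|f_t(\omega)-g_t(\omega)|<\eps$.
\end{definition}

\begin{theorem}\label{th:finite}
Let $0<\eps<1$ and $K=\lceil12\eps^{-2}\ln(1/\eps)\rceil$. For every $\vec f$ there is a set $G$ with $f(G)\ge1-\eps$ such that, for every $\omega\in G$ and every $n\ge1$, at least one of the following holds:
\begin{enumerate}
\item $\vec f$ is $\eps$-close along $\omega$ in all but at most $K$ of the periods $1,\dots,n$.
\item $\omega\in L_{\D,1-\eps}$, and $|\D_t(\omega)-\D_n(\omega)|<\eps$ for all $t\ge n$.
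\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be the probability measure induced by averaging the two forecasts in every period, so that $h(\omega^t)=\prod_{s\le t}h_s$ with $h_s=(f_s+g_s)/2$. Since $h_s\le1$,
\[
f_sg_s=h_s^2-\tfrac14(f_s-g_s)^2\le h_s^2\bigl(1-\tfrac14(f_s-g_s)^2\bigr).
\]
Let $N_t$ be the number of periods $s\le t$ with $|f_s-g_s|\ge\eps$; it depends only on $\omega^t$. Multiplying over $s\le t$ and using $1-x\le e^{-x}$ gives
\begin{equation}\label{eq:product}
f(\omega^t)\,g(\omega^t)\le e^{-\eps^2N_t/4}\,h(\omega^t)^2 .
\end{equation}

Call a cylinder $C=\omega^t$ \emph{bad} if $N_t\ge K$ and $g(C)\ge\eps f(C)$. For a bad cylinder, \eqref{eq:product} and the choice of $K$ give
\[
\eps f(C)^2\le f(C)\,g(C)\le\eps^3h(C)^2,\qquad\text{so}\qquad f(C)\le\eps\,h(C).
\]
By Lemma~\ref{lem:cover}, the union $V$ of all bad cylinders satisfies $f(V)\le\eps\,h(V)\le\eps$. Let $G$ be the set of points outside $V$ at which $\D_t$ converges. By Lemma~\ref{lem:density}, $f(G)\ge1-\eps$.

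Let $\omega\in G$ and suppose that the first alternative fails, that is, $N_n\ge K+1$. For every $t\ge n$ we then have $N_{t-1}\ge K$. As $\omega^{t-1}$ is not bad, $g(\omega^{t-1})<\eps f(\omega^{t-1})$, and so $\D_t(\omega)>\frac1{1+\eps}$. Thus $\D_n(\omega),\D_{n+1}(\omega),\dots$ and their limit all lie in $[\frac1{1+\eps},1]\subset(1-\eps,1]$. This gives the second alternative.
\end{proof}

\begin{remark}
For $|\Omega|>2$, the appendix of \cite{KS} counts every period in which the forecasts $p,q$ differ by at least $\eps$ on \emph{some} outcome, realized or not. The theorem holds for this count too, with the same $K$. In such a period $d:=\frac12\sum_x|p(x)-q(x)|\in[\eps,1]$, and we let the third forecaster announce the distribution
\[
r(x)=\frac{(1+\eps)\min\{p(x),q(x)\}+(1-\eps)\max\{p(x),q(x)\}}{2(1-\eps d)} .
\]
The numerator is at least $2\sqrt{(1-\eps^2)p(x)q(x)}$ and the denominator is at most $2(1-\eps^2)$. Hence $p(x)q(x)\le(1-\eps^2)\,r(x)^2$ for all $x$. With the average used in the other periods, \eqref{eq:product} holds for the new count, and the rest of the proof is unchanged.
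\end{remark}

\section{Concluding remarks}

Lemma~\ref{lem:cover} was used twice. Comparing each expert's measure with the sum $f+g$ identified the verdict of $\D$ as a density, and this gave existence and uniqueness. Comparing $f$ with the period-by-period average $h$ gave decisiveness.

\subsection{Implications}

The proof of Theorem~\ref{th:unique} separates the roles of the axioms. Error-freeness forbids a verdict that favors an expert more strongly than $\D^*$ does. Reasonableness requires the expert favored by $\D^*$ to be favored at least as strongly.

In Theorem~\ref{th:finite}, the set $G$ does not depend on $n$, so the tester may choose when to stop after looking at the data. The bound $K$ does not depend on $|\Omega|$, and Appendix~\ref{app} shows that its order cannot be improved.

\appendix
\section{On the order of the bound}\label{app}

The following claim is not needed for the theorems above. Its proof is the standard two-point argument of Le Cam.

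\begin{claim}
Let $\Omega=\{0,1\}$ and $0<\eps<\frac14$. If the conclusion of Theorem~\ref{th:finite} holds for an integer $K\ge0$, even with $G$ allowed to depend on $n$, then
\[
K+1\ge(1-\eps^2)\,\eps^{-2}\ln\frac1{4\eps}.
\]
\end{claim}

\begin{proof}
Put $n=K+1$. In the first $n$ periods let $f$ and $g$ give the outcome $1$ the probabilities $\frac{1+\eps}2$ and $\frac{1-\eps}2$, and afterwards let both announce $\frac12$. The first alternative fails everywhere. The second fails on $E=\{\omega:f(\omega^n)\le g(\omega^n)\}$, where $\D^*\le\frac12$. Hence $f(E)\le\eps$. Exchanging the outcomes $0$ and $1$ shows that also $g(\{\omega:g(\omega^n)\le f(\omega^n)\})\le\eps$. With sums taken over the cylinders $C$ of length $n$, the Cauchy--Schwarz inequality gives
\[
(1-\eps^2)^n=\Bigl(\sum_C\sqrt{f(C)g(C)}\Bigr)^2
\le\sum_C\min\{f(C),g(C)\}\cdot\sum_C\max\{f(C),g(C)\}\le2\eps\cdot2 .
\]
Take logarithms and use $-\ln(1-\eps^2)\le\eps^2/(1-\eps^2)$.
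\end{proof}

\end{document}
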